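# DECONVOLUTION ON COMPACT ABELIAN GROUPS: THE MINIMAX RATE FOR DENSITIES WITH INTERACTIONS OF BOUNDED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax bounds for deconvolution over Fourier hyperrectangles presuppose that nonnegativity of the unknown density does not affect the rate. We determine its effect when the spectrum consists of the products of at most $k\ge2$ out of $d$ dissociate characters of a compact Abelian group. If the characteristic function of the errors has order $\delta$ on this spectrum and $N=n\delta^2$, the minimax mean integrated square error has order
$$\min\{1,\ d^k/N,\ (d^{\lfloor k/2\rfloor}/N)^{1/2}+N^{-1/(k+1)}\},$$
uniformly in $n$ and $d$, for fixed $k$. For even $k\ge4$ and $d^{k/2+1}<N<d^{k+1}$ the upper bound has an extra factor $\log^2d$. Regularized inversion cannot improve on $\min\{1,d^k/N\}$. The proof determines the local metric entropy of nonnegative polynomials on a cube at every scale, with a corresponding logarithmic proviso.

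*Key words and phrases:* Deconvolution, compact Abelian group, nonnegative polynomial, metric entropy, regularized-inverse type estimator, innovation process.

## 1. Introduction and preliminaries

Let $\mathbb G$ be a compact Abelian group with Haar probability measure $\mu$, and write $\tilde\theta(\gamma)=\int\theta\gamma\,d\mu$ for a character $\gamma$. A random element with unknown density $\theta$ is added to an independent error with known distribution $w$. We observe $n$ independent copies $X_1,\dots,X_n$ of the sum, whose density $p=w\circledast\theta$ satisfies $\tilde p=\tilde w\tilde\theta$. The minimax mean integrated square error (MISE) over a class $\Theta$ is
$$\mathcal R_n(\Theta):=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2 .$$

Van Rooij and Ruymgaart (2001) study the regularized-inverse (RI) estimators
$$\hat\theta_\alpha:=\sum_{|\tilde w(\gamma)|^2\ge\alpha}\Big(\frac1{n\tilde w(\gamma)}\sum_{i=1}^n\gamma(X_i)\Big)\bar\gamma,\qquad\alpha>0 .\tag{1.1}$$
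For a hyperrectangle $\Theta_0=\{\theta:|\tilde\theta|\le\ell\}$ they show, under regularity conditions, that these attain a lower bound of order
$$\sum_\gamma\frac{\ell^2(\gamma)}{1+n|\tilde w(\gamma)|^2\ell^2(\gamma)} .\tag{1.2}$$
In the density model their Theorem 3.3 assumes that $\Theta_0$ lies inside the model. Since $\Theta_0$ contains the zero function, this must be read as saying that the densities leave room for a hyperrectangle of perturbations. The authors point out the difficulty and refer, for the real line, to van Rooij and Ruymgaart (1996). We ask what the rate is when $\Theta_0$ is simply intersected with the set of densities, and we answer this when $\ell$ admits the interactions up to a given order.

A *word* in the characters $\gamma_1,\dots,\gamma_d$ is a product $\prod\gamma_i^{e_i}$ with $e_i\in\{-1,0,1\}$, where $e_i\in\{0,1\}$ if $\gamma_i^2=1$. Its length is the number of nonzero exponents. The characters are *dissociate* if different exponent vectors give different characters (Hewitt and Zuckerman (1966)). Fix such characters and $2\le k\le d$, and put $h:=\lfloor k/2\rfloor$. Let $\Lambda_{d,k}$ be the set of words of length $1,\dots,k$, and let $\Theta_{d,k}$ be the set of all densities with spectrum in $\{1\}\cup\Lambda_{d,k}$. These are the densities in the hyperrectangle whose envelope $\ell$ is the indicator of that set.

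*Example 1.1.* The coordinates of $\{-1,1\}^d$ are dissociate. Here $\Theta_{d,k}$ is the model for binary data obtained by truncating the expansion of Bahadur (1961) about the uniform distribution at order $k$. The coordinates of the torus $\mathbb T^d$ give an analogous model for directional data.

*Example 1.2.* On the circle the characters $z\mapsto z^{3^i}$ are dissociate. So is any sequence of characters of orders $p^2,p^4,\dots$ on the $p$-adic integers.

About the errors we assume
$$0<\delta\le|\tilde w(\gamma)|\le\kappa\delta,\qquad\gamma\in\Lambda_{d,k},\tag{1.3}$$
and we write
$$N:=n\delta^2,\qquad \chi:=(d^h/N)^{1/2}+N^{-1/(k+1)},\qquad\psi:=\min\{1,\ d^k/N,\ \chi\}.\tag{1.4}$$
Our main result is that $\mathcal R_n(\Theta_{d,k})$ has order $\psi$, with constants depending only on $k$ and $\kappa$. The exception is that for even $k\ge4$ and $d^{h+1}<N<d^{k+1}$ we lose a factor $\log^2d$ in the upper bound. There are thus three nontrivial regimes:

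| Range of $N$ | Rate | Densities giving the lower bound |
|---|---|---|
| $d^h\le N\le d^{h(k+1)/(k-1)}$ | $(d^h/N)^{1/2}$ | sums of squares |
| $d^{h(k+1)/(k-1)}\le N\le d^{k+1}$ | $N^{-1/(k+1)}$ | bounded polynomials in $N^{1/(k+1)}$ variables |
| $N\ge d^{k+1}$ | $d^k/N$ | a full hyperrectangle |

The second regime, in which the rate is free of the dimension, is present for $k\ge3$. Only in the third does (1.2) give the right order.

The closest earlier work concerns two-sided constraints. Eskenazis and Ivanisvili (2022) use the Bohnenblust–Hille inequality to learn *bounded* polynomials of degree $k$ from $O(\varepsilon^{-2k-2}\log d)$ evaluations. Eskenazis *et al.* (2023) show that the entropy of that class at a fixed scale has order $\log d$. The Bohnenblust–Hille inequality fails for nonnegative polynomials, as $(\sum x_i)^2/d$ shows. Raginsky *et al.* (2013) estimate densities on the binary cube under a sparsity assumption on the coefficients. Blekherman (2004) finds the volume of the set of normalized nonnegative forms on the sphere, which corresponds to the single scale $d^{-1/2}$. For $k=2$ the rate resembles that for density matrices in Koltchinskii and Xia (2015). We have not found the rate (1.4), or the entropy bound behind it, in the literature.

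The entropy bound is proved in Section 2, with the help of several known devices. Lemma 2.2 is a variational form of the pinning lemma (Montanari (2008), Raghavendra and Tan (2012), El Alaoui and Montanari (2022)). Lemma 2.3 iterates a random-measurement argument of the kind in Pajor and Tomczak-Jaegermann (1986). The projection in Lemma 2.4(b) is the randomized range finder of Halko *et al.* (2011). The main step is to evaluate the unknown polynomial at an innovation process, which is correlated with that polynomial but has a known distribution. Section 3 applies the bound to deconvolution, and Section 4 contains examples, including one on a fixed group with $n\to\infty$.

Our estimator is built from pairwise tests, and efficient computation is not considered. Neither are noncompact groups.

## 2. Metric entropy of nonnegative polynomials

Let $\mathcal P_d$ be the set of real polynomials on $\mathbb R^d$ of degree at most $k$ that are affine in each variable, have constant term 1, and are nonnegative on $[-1,1]^d$. For polynomials, vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the coefficients. Constants $c,C$ depend only on $k$, and further dependence is shown by a subscript.

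A *sign vector* is uniformly distributed on $\{-1,1\}^d$. Newly introduced signs and Gaussian variables are independent of everything else. We write $I$ for mutual information and $e(a\mid Z):=E\|a-E(a\mid Z)\|^2$. Three standard facts will be used.

(i) For a Hilbert space valued polynomial of bounded degree in independent signs and standard normal variables, the $L^r$ norms, $1\le r<\infty$, are equivalent, with constants depending only on $r$ and the degree (Bonami (1970), O'Donnell (2014)). In particular $\|f\|\le C$ on $\mathcal P_d$.

(ii) If $\xi$ is a standard normal vector independent of $(f,Z,a)$, then $I(f;a+\nu\xi\mid Z)\le E\|a\|^2/(2\nu^2)$.

(iii) Let $Q$ be square integrable and let $B$ be a standard Brownian motion independent of $Q$ and a $\sigma$-field $\mathcal Y_0$ jointly. Put $Y_u:=utQ+B_u$, let $\mathcal Y_u$ be generated by $\mathcal Y_0$ and $(Y_v)_{v\le u}$, and put $\bar Q_u:=E(Q\mid\mathcal Y_u)$. Then the innovation process
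$$\widehat B_u:=Y_u-t\int_0^u\bar Q_v\,dv=B_u+t\int_0^u(Q-\bar Q_v)\,dv\tag{2.1}$$
is a standard Brownian motion independent of $\mathcal Y_0$ (Fujisaki *et al.* (1972)).

**THEOREM 2.1.** *Let $0<\beta<1$ and $\varepsilon>0$. If all distances between distinct elements of $\mathcal F\subset\mathcal P_d$ lie in $[\beta\varepsilon,\varepsilon]$, then*
$$\log|\mathcal F|\le C_\beta\min\{d^k,\ \lambda^4d^h\varepsilon^{-2}+\lambda^{2k+2}\varepsilon^{-2k}\}.\tag{2.2}$$
*Here $\lambda=1$ if $k$ is odd, or $k=2$, or $\varepsilon^4\ge1/d$, and $\lambda=\log d$ otherwise.*

The bound $C_\beta d^k$ follows by comparing volumes. For the other bound we may assume $\varepsilon\le C$, since $\mathcal P_d$ is bounded. Let $f$ be uniformly distributed on $\mathcal F$, and fix $f_0\in\mathcal F$ and $1\le j\le k$. Let $T_f$ be the symmetric tensor of order $j$ whose entry at distinct $i_1,\dots,i_j$ is the coefficient of $x_{i_1}\cdots x_{i_j}$ in $f$, the other entries being zero. We regard tensors as multilinear forms and put
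$$A:=(T_f-T_{f_0})/\varepsilon,\qquad\text{so that }\|A\|\le C .$$

We say that a random vector $a$ *costs at most $H$ with error $\eta$, given $Z$*, if there is a random element $O$ with $I(f;O\mid Z)\le H$ and $e(a\mid Z,O)\le\eta$. By (ii), a vector with $m$ coordinates and $E\|a\|^2\le C$ costs at most $Cm/\eta$. Our aim is to bound the cost of $A$. The first lemma is the only place where nonnegativity enters.

**LEMMA 2.1.** *There is a linear contraction $f\mapsto F_f$ into the polynomials in $(x^1,\dots,x^j)\in(\mathbb R^d)^j$ of degree at most $k$ that are affine in each coordinate, with the following properties. Every monomial of $F_f$ has even degree in each $x^i$. For $f\in\mathcal P_d$ the constant term of $F_f$ is 1, and $T_f\le CF_f$ on $([-1,1]^d)^j$.*

PROOF. Let $\zeta_1,\dots,\zeta_j$ be independent and uniform on $[-1,1]$, and put $x_\zeta:=j^{-1}\sum\zeta_ix^i$ and $F_f:=Ef(x_\zeta)$. Choose a polynomial $\omega$ with $E\omega(\zeta_1)\zeta_1^m=\mathbf 1_{\{m=1\}}$ for $0\le m\le k$. Then
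$$j^{-j}T_f(x^1,\dots,x^j)=E\,\omega(\zeta_1)\cdots\omega(\zeta_j)f(x_\zeta)\le CF_f ,$$
because $f(x_\zeta)\ge0$. The other properties follow by expanding each monomial of $f$. ∎

**LEMMA 2.2.** *Let $J\subset\{1,\dots,d\}$ be a function of $f$, and let $M\ge d$. There is a random element $Z$ that determines $J$, has $I(f;Z)\le3M$, and satisfies, for every $W$ defined jointly with $(f,Z)$,*
$$E\|E(f\mid Z,W)-E(f\mid Z)\|^2\le\varepsilon^2\{I(f;W\mid Z)+1\}/M .\tag{2.3}$$

PROOF. Among all $Z$ that determine $J$, choose one that minimizes $I(f;Z)+M\varepsilon^{-2}e(f\mid Z)$ to within 1. Comparison with $J$ gives $I(f;Z)\le d+M+1$. Comparison with $(Z,W)$ gives (2.3). ∎

**LEMMA 2.3.** *Let $A$ be a tensor of order at most $k$ that is a function of $(f,Z)$, with $E\|A\|^4\le C$. Split its arguments into $m$ groups. For each $i$, insert sign vectors $y$ in all arguments outside group $i$, and suppose that the resulting tensor costs at most $H_i\ge1$ with error $\eta$, given $(Z,y)$. Then $A$ costs at most $C_\eta H_1\cdots H_m$ with error $C\eta$, given $Z$.*

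PROOF. Put $r_i:=\lceil H_i/\eta^2\rceil$. For each group take independent tensor products of sign vectors $g^i_1,\dots,g^i_{r_i}$ and $y^i$. Let $V$ consist of all $g^i_l$ and all values $A(g^1_{l_1},\dots,g^m_{l_m})$, observed with independent $N(0,\eta)$ errors. By (ii), $I(f;V\mid Z)\le Cr_1\cdots r_m/\eta$.

Let $f'$ be a conditionally independent copy of $f$ given $(Z,V)$, with tensor $A'$, and put
$$e_i:=E\,(A-A')(g^1_1,\dots,g^i_1,y^{i+1},\dots,y^m)^2 .$$
Then $e_0=2e(A\mid Z,V)$ and $e_m\le4\eta$. It suffices to prove $e_{i-1}\le Ce_i+C\eta$.

Let $y:=(g^1_1,\dots,g^{i-1}_1,y^{i+1},\dots,y^m)$, and let $v,v'$ be the tensors obtained by inserting $y$ in $A,A'$. Write $g:=(g^i_l)_l$ and $\|z\|_g^2:=r_i^{-1}\sum_l\langle z,g^i_l\rangle^2$. By exchangeability, $e_{i-1}=E\|v-v'\|^2$ and $e_i=E\|v-v'\|_g^2$.

The triples $(f,Z,y)$ and $(f',Z,y)$ have the same distribution, and each is independent of $g$. Generate the observations $O,O'$ of the hypothesis from them, conditionally independently, and let $\hat v,\hat v'$ be the corresponding conditional means. Then
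$$E\|v-\hat v\|_g^2=E\|v-\hat v\|^2\le\eta ,$$
and likewise for $v'$. The difference $z:=\hat v-\hat v'$ satisfies $E\|z\|^4\le C$ and
$$I(g;z)\le I(g;O,O'\mid Z,y)\le I(f,f';O,O'\mid Z,y)\le2H_i .$$

For fixed $z$ we have $E\langle z,g^i_l\rangle^4\le3^k\|z\|^4$. By the lower tail bound for sums of nonnegative variables, the event $\{\|z\|_g^2<\|z\|^2/2\}$ then has probability at most $e^{-cr_i}$. For our random $z$, data processing bounds its probability by $\{I(g;z)+\log2\}/(cr_i)\le C\eta^2$. Hence $E\|z\|^2\le2E\|z\|_g^2+C\eta$, and the triangle inequality finishes the proof. ∎

We now return to $A=(T_f-T_{f_0})/\varepsilon$.

**LEMMA 2.4.** *Let $2\le j\le k$ and $0<\eta<1$, and let $y^2,\dots,y^j$ be sign vectors. Put $L:=1$ in* (a) *and $L^2:=2(k+1)\log d$ in* (b). *There is $K=K(k,\eta)\ge1$ such that the following holds for $t:=KL^2/\varepsilon$ and $q:=t^2$, provided that $q\le d$.*

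(a) *There is $Z$ with $I(f;Z)\le C_\eta(qd^h+q^{2h-1}d)$ such that the vector $A(\cdot,y^2,\dots,y^j)$ costs at most $C_\eta q$ with error $C\eta$, given $(Z,y^2,\dots,y^j)$.*

(b) *If $q^2\ge d$, there is $Z$ with $I(f;Z)\le C_\eta L^4(qd^h+q^k)$ such that the matrix $A(\cdot,\cdot,y^3,\dots,y^j)$ costs at most $C_\eta q^2$ with error $C\eta$, given $(Z,y^3,\dots,y^j)$.*

PROOF. *Step 1: a random test point.* Put $\phi_u(z):=E\tanh(z+\sqrt{1-u}\,\xi)$ with $\xi$ standard normal. Let $c_\eta\in(0,1]$ be the infimum of $\phi_u'(z)$ over $0\le u\le1$ and $|z|\le\eta^{-1/2}$. Put $\nu:=c_\eta\eta$, and take $K\ge1/\nu$ so large that $t\ge1$.

Let $J$ be the set of $i$ for which the slice of $A$ with first index $i$ has norm greater than $1/t$. Take $Z$ from Lemma 2.2, with $M$ to be specified in Step 2. With a standard Gaussian $d\times d$ matrix $\Xi$, put
$$y:=(y^3,\dots,y^j),\qquad D:=A(\cdot,\cdot,y),\qquad D^*:=D+\nu\Xi/d .$$
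Let $G$ be a $d\times b$ matrix of independent signs. The remaining choices depend on the case.

- In (a), $b:=1$ and $\phi:=\tanh$. The projection $\Pi$ is onto the coordinates in $J$, and $\mathcal Y_0$ is generated by $(Z,y,G)$.
- In (b), $b:=\lceil q^2/d\rceil$ and $\phi(z):=z/L$. With an independent copy $G'$ of $G$, the orthogonal projection $\Pi$ is onto the column space of $D^*G'$, and $\mathcal Y_0$ is generated by $(Z,y,G,G',D^*G')$.

In both cases $\Pi$ is $\mathcal Y_0$-measurable and has rank at most $Cq$. Apply (iii) to the matrix $Q:=(1-\Pi)D^*G$, and put $S:=\widehat B_1-B_1$. Note that $\Pi S=0$.

By (i), all moments of $\|Q\|/\sqrt b$ are bounded. In (b) we have $(1-\Pi)D^*G'=0$, so that
$$\|QQ^\top\|\le\|D^*(GG^\top-G'G'^\top)D^{*\top}\| .$$
Given $D^*$, the matrix on the right is a sum of $b$ independent centered terms. So all moments of $\|QQ^\top\|/\sqrt b$ are bounded as well. Since $Q\mapsto\|QQ^\top\|^{1/2}$ is a norm, Jensen's inequality gives, in both cases and for $r\ge1$,
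$$E\|S\|^{r}\le C_r(qb)^{r/2},\qquad E\|SS^\top\|^r\le C_r(q^2b)^{r/2}.\tag{2.4}$$

Let $\sigma\in\{-1,1\}^b$ be uniform. With $\phi$ acting coordinatewise, define
$$x^1:=\phi(\widehat B_1\sigma/\sqrt b),\qquad x^0:=\phi(B_1\sigma/\sqrt b),\qquad x^2:=G\sigma/(L\sqrt b),\qquad\Delta:=x^1-x^0 .$$
The test point is $(x^1,x^2,y)$. Given $\mathcal Y_0$ and $\sigma$, the coordinates of $x^1$ are independent and symmetric, by (iii). Also $\Pi\Delta=0$, and $E\|\Delta\|^r\le C_r(t/L)^r$ by (2.4) and (i).

*Step 2: the majorant has bounded mean.* Let $F_{m,m',U}$ collect the monomials of $F_f$ that have degree $m$ in $x^1$, degree $m'$ in $x^2$, and involve exactly the vectors $y^i$ with $i\in U\subset\{3,\dots,j\}$. By Lemma 2.1, $m$ and $m'$ are even and
$$m+m'+2|U|\le2h .\tag{2.5}$$
At the test point the parts with $m=0$ have total mean 1.

Fix a part with $m\ge2$. Insert $y^i$ in $A$ for the $i\in\{3,\dots,j\}\setminus U$ only. Add $\nu d^{-1-|U|/2}$ times a standard Gaussian tensor, and call the result $A^*$. Inserting the remaining vectors $y^U$ in $A^*$ gives a matrix with the same conditional distribution as $D^*$, so we may take it to be $D^*$.

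If $m'>0$, let $W$ consist of $A^*$ and the $y^i$ with $i\notin U$. If $m'=0$, let $W$ consist of those $y^i$, the matrices $G$ and (in case (b)) $G'$, and $A^*$ with its second argument restricted to the span of their columns. By symmetry, the projection onto this span has as its mean a multiple of the identity, and its trace is at most $2b$. Hence (ii) gives
$$I(f;W\mid Z)\le C\nu^{-2}n_{m',U},\qquad n_{m',U}:=\begin{cases}b\,d^{1+|U|},&m'=0,\\ d^{2+|U|},&m'>0.\end{cases}\tag{2.6}$$

The test point is a function of $(Z,W)$ and of variables independent of $(f,Z,W)$. In computing the mean of $F_{m,m',U}$ we may therefore replace $f$ by $E(f\mid Z,W)$. We may also subtract $E(f\mid Z)$, which contributes zero because of the conditional distribution of $x^1$. Call the resulting random polynomial $P$. It is independent of $(B,\sigma,y^U)$, and also of $G$ if $m'>0$. By (2.3) and (2.6),
$$E\|P\|^2\le C\nu^{-2}\varepsilon^2n_{m',U}/M .$$

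Expand $P$ in its first argument about $x^0$. Given $\sigma$ and $P$, the coordinates of $(x^0,x^2,y^U)$ on which $P$ depends are independent and symmetric, with variances at most 1. Each derivative of $P$ at that point thus has mean square norm at most $CE\|P\|^2$. So the terms of order less than $m$ contribute at most $Ct^{m-1}(E\|P\|^2)^{1/2}$.

The term of order $m$ is $\langle P_*(\sigma),\Delta^{\otimes m}\rangle$, where $P_*$ is a tensor valued polynomial of degree at most $m'$ in $\sigma$, and $E\|P_*\|^2\le CE\|P\|^2$. In (a) it contributes at most $Ct^m(E\|P\|^2)^{1/2}$.

In (b) we have $\Delta=S\sigma/(L\sqrt b)$. Condition on everything but $\sigma$, and project $\Delta^{\otimes m}$ onto the polynomials of degree at most $m'$ in $\sigma$. The squared $L^2$ norm of the projection is
$$E_{\sigma,\sigma'}\,R(\sigma,\sigma')\Big(\frac{\sigma^\top S^\top S\sigma'}{L^2b}\Big)^m\le Cb^{m'/2}\Big(\frac{\|SS^\top\|}{b}\Big)^m .$$
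Here $\sigma'$ is an independent copy of $\sigma$, and $R:=\sum_{|V|\le m'}\prod_{i\in V}\sigma_i\sigma_i'$ satisfies $ER^2\le Cb^{m'}$; we used Cauchy–Schwarz and (i). With (2.4) we obtain, in both cases,
$$|EF_{m,m',U}|^2\le\frac{C\varepsilon^2}{\nu^2M}\,n_{m',U}\,\{q^{m-1}+q^mb^{(m'-m)/2}\}.\tag{2.7}$$

Let $M$ be $d$ plus the maximum, over all parts with $m\ge2$, of $\nu^{-2}\varepsilon^2n_{m',U}\{q^{m-1}+q^mb^{(m'-m)/2}\}$. Then $EF_f\le C$ at the test point.

To estimate $M$, recall that $\varepsilon^2=K^2L^4/q$. Since $b\le d$, (2.5) gives $b^{m'/2-1}n_{m',U}\le d^{1+h-m/2}$. In (a) it follows that
$$M\le C_\eta\max_{2\le m\le2h}q^{m-1}d^{1+h-m/2}\le C_\eta(qd^h+q^{2h-1}d).$$
In (b) we have $q^2\le bd\le2q^2$ and $d\le q^2$, so that
$$n_{m',U}\,q^{m-2}\le2q^{2h},\qquad n_{m',U}\,q^{m-1}b^{(m'-m)/2}\le q\,(q^2/b)^{m/2-1}d^{1+h-m/2}\le qd^h .$$
Thus $I(f;Z)\le3M$ obeys the stated bounds.

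In (a) the test point lies in the cube. In (b) it lies outside with probability at most $4de^{-L^2/2}=4d^{-k}$, while $T_f$ and $F_f$ have second moments at most $Cd^k$ at the test point. In both cases Lemma 2.1 gives $ET_f\le C$. As $ET_{f_0}=0$, we conclude that
$$L^2E\langle x^1,Dx^2\rangle\le CL^2/\varepsilon\le C\nu t .\tag{2.8}$$

*Step 3: the left side of (2.8) controls an estimation error.* The vector $x^0$ is centered given $(\sigma,D,G,Q)$, and $\Pi\Delta=0$. Replacing $D$ by $D^*$ therefore gives
$$L^2E\langle x^1,Dx^2\rangle=L^2E\langle\Delta,(1-\Pi)Dx^2\rangle\ge\frac L{\sqrt b}E\langle x^1,Q\sigma\rangle-C\nu t .\tag{2.9}$$
Write $e_*:=e(Q\mid\mathcal Y_1)$. In (b), by (2.1), the first term on the right equals
$$b^{-1}E\langle\widehat B_1,Q\rangle=b^{-1}t\int_0^1E\|Q-\bar Q_u\|^2du\ge te_*/b .$$

In (a) it equals $E\langle\tanh\widehat B_1,Q\rangle$. Itô's formula for $\phi_u(\widehat B_{u,i})$ shows that this is
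$$t\int_0^1\sum_iE\,\phi_u'(\widehat B_{u,i})(Q_i-\bar Q_{u,i})^2\,du .\tag{2.10}$$
By (i), the definition of $J$, and $q\le d$, we have $t^2\sum_iEQ_i^4\le C$. Hence
$$\sum_iE\,(Q_i-\bar Q_{u,i})^2\mathbf 1_{\{|\widehat B_{u,i}|>\eta^{-1/2}\}}\le\eta\sum_iEQ_i^2\widehat B_{u,i}^2\le2\eta\sum_i(EQ_i^2+4t^2EQ_i^4)\le C\eta .$$
So (2.10) is at least $c_\eta t(e_*-C\eta)$. In both cases (2.8) and (2.9) now yield $e_*\le C\eta b$.

*Step 4: conclusion.* The path of $Y$ enters $E(Q\mid\mathcal Y_1)$ only through $Y_1$. Let $g$ be the first column of $G$. Let $Z^*$ consist of the variables generating $\mathcal Y_0$ other than $g$, together with all columns of $Y_1$ but the first. Then $g$ is independent of $(f,Z^*)$.

Let $O$ consist of the first column of $Y_1$ and $\Pi(Dg+\nu\xi/t)$, with $\xi$ standard normal. By (ii), $I(f;O\mid Z^*,g)\le C_\eta q$. By symmetry of the columns, $(Z^*,g,O)$ estimates $(1-\Pi)D^*g$ with error $e_*/b\le C\eta$. It estimates $\Pi Dg$ with error $C\nu^2$, and $E\|(D^*-D)g\|^2=\nu^2$. So $Dg$ costs at most $C_\eta q$ with error $C\eta$, given $(Z^*,g)$.

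In (a), $Z^*=(Z,y)$ and we are done. In (b), $D$ is symmetric, so Lemma 2.3 shows that it costs at most $C_\eta q^2$ with error $C\eta$, given $Z^*$. Finally $I(f;Z^*\mid Z,y)\le C_\eta bd\le C_\eta q^2$, as in (2.6) with $m'=0$ and $U=\emptyset$. ∎

PROOF OF THEOREM 2.1. Use case (a) if $\lambda=1$ and case (b) otherwise; in the latter case $k$ is even and $q^2\ge d$. If $q>d$, the volume bound $C_\beta d^k\le C_\beta q^k$ suffices. So let $q\le d$. For $j=1$ the tensor $A$ costs at most $C_\eta d$. Let $j\ge2$.

In case (a), apply Lemmas 2.4 and 2.3 with groups of one argument, using the symmetry of $A$. Unconditionally, $A$ then costs at most $C_\eta(qd^h+q^{2h-1}d+q^k)$ with error $C\eta$. The middle term is at most $C_\eta qd^h$ if $h=1$ or $\varepsilon^4\ge1/d$. Otherwise $k=2h+1$ and $d\le q^2$, so it is at most $q^k$.

In case (b), use groups of two arguments. If one argument is left over, its vector costs at most $C_\eta d\le C_\eta q^2$. Since $2\lceil j/2\rceil\le k$, the tensor $A$ costs at most $C_\eta L^4(qd^h+q^k)$ with error $C\eta$.

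Take the observations for $j=1,\dots,k$ conditionally independent given $f$. Together they estimate $f$ with mean square error $C\eta\varepsilon^2$, and their information about $f$ is at most the sum of the costs. Choose $\eta$ with $C\eta\le\beta^2/8$. The element of $\mathcal F$ nearest to the estimate then equals $f$ with probability at least $1/2$, and Fano's inequality gives (2.2). ∎

## 3. Application to convolution models

From here on constants may also depend on $\kappa$. Riesz products carry Theorem 2.1 over to the group. For $\theta\in\Theta_{d,k}$ and $x\in[-1,1]^{2d}$ put
$$f_\theta(x):=\int\theta\prod_{i=1}^d\big(1+\tfrac12x_i\operatorname{Re}\gamma_i+\tfrac12x_{d+i}\operatorname{Im}\gamma_i\big)\,d\mu .\tag{3.1}$$

**LEMMA 3.1.** *For $\theta,\theta'\in\Theta_{d,k}$ we have $f_\theta\in\mathcal P_{2d}$, $\|\theta\|\le C$, and*
$$c\|\theta-\theta'\|\le\|f_\theta-f_{\theta'}\|\le\|\theta-\theta'\| .$$
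*Every function $\varphi$ with spectrum in $\Lambda_{d,k}$ satisfies $\|\varphi\|_4\le C\|\varphi\|$.*

PROOF. The integrand in (3.1) is nonnegative. Since the words are orthonormal, the nonzero products of $m$ factors $\operatorname{Re}\gamma_i$ or $\operatorname{Im}\gamma_i$ with distinct indices are orthogonal, with squared norms in $[2^{-m},1]$. They span the same space as the words of length $m$. This gives the assertions about $\theta$.

The last assertion goes back to Bonami (1970). For a sign vector $\omega$, the function $\rho_\omega:=\prod(1+\omega_i\operatorname{Re}\gamma_i)$ is a density. Its transform at a word in $\Lambda_{d,k}$ is the product of the $\omega_i$ over the letters of the word, times a fixed number in $[2^{-k},1]$. Hence $\varphi=\varphi_\omega\circledast\rho_\omega$, where at each point of $\mathbb G$ the value of $\varphi_\omega$ is a polynomial in $\omega$ of degree at most $k$ and norm at most $C\|\varphi\|$. By (i), $\|\varphi\|_4^4\le E\|\varphi_\omega\|_4^4\le C\|\varphi\|^4$. ∎

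**THEOREM 3.1.** *If $|\tilde w|\ge\delta$ on $\Lambda_{d,k}$, then*
$$\mathcal R_n(\Theta_{d,k})\le C\min\{1,\ d^k/N,\ \lambda^2\chi\},\tag{3.2}$$
*where $\lambda=1$ if $k$ is odd, or $k=2$, or $N\le d^{h+1}$, and $\lambda=\log d$ otherwise.*

For $N\ge d^{k+1}$ the minimum has order $d^k/N$, so the logarithm matters only in the range stated in Section 1.

PROOF. We follow the testing construction of Le Cam (1973) and Birgé (2006). The bound $C$ is trivial, so let $N\ge1$. Take $\varepsilon^2=C'd^k/N$ or $\varepsilon^2=C'\lambda^2\chi$, with $C'$ large. If $N\le d^{h+1}$, the second choice has $\varepsilon^4\ge1/d$.

Let $H\ge1$ be one plus the corresponding bound in (2.2), in dimension $2d$. By Lemma 3.1, every ball in $\Theta_{d,k}$ of radius at least $\varepsilon$ is covered by $e^H$ balls of half that radius. Moreover $N\varepsilon^2/H$ is as large as we wish if $C'$ is large. Let $\mathcal N$ be a maximal subset of $\Theta_{d,k}$ with mutual distances greater than $\varepsilon$. It has at most $e^{(i+1)H}$ points in any ball of radius $2^i\varepsilon$.

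For each pair $\theta_0,\theta_1\in\mathcal N$, at distance $\Delta$, put $v:=(\theta_1-\theta_0)/\Delta$ and
$$\varphi:=\sum_{\gamma\in\Lambda_{d,k}}\overline{\tilde v(\gamma)}\,\gamma/\tilde w(\gamma).$$
This function is real, $E\varphi(X_1)=\langle v,\theta\rangle$, and $E\varphi^2(X_1)\le\|\varphi\|_4^2\|p\|\le C\delta^{-2}$. Since $\delta\Delta\le C$, the median of the means of groups of size $\lceil C/(\delta\Delta)^2\rceil$ estimates $\langle v,\theta\rangle$ with error less than $\Delta/4$, except with probability $2e^{-cN\Delta^2}$. Let $\theta_1$ beat $\theta_0$ if this estimate exceeds $\langle v,\theta_0+\theta_1\rangle/2$, and let $\theta_0$ beat $\theta_1$ otherwise.

Let $\rho(\theta')$ be the largest distance from $\theta'\in\mathcal N$ to a point that beats it, or zero if there is none. Let $\hat\theta$ minimize $\rho$. Choose $\theta_0\in\mathcal N$ within $\varepsilon$ of $\theta$. One of $\hat\theta,\theta_0$ beats the other unless they coincide, so $\|\hat\theta-\theta_0\|\le\rho(\theta_0)$. For $i\ge2$,
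$$P\{\rho(\theta_0)>2^i\varepsilon\}\le\sum_{l\ge i}2\exp\{(l+2)H-cN4^l\varepsilon^2\}\le Ce^{-4^i}.$$
Hence $E\|\hat\theta-\theta\|^2\le C\varepsilon^2$. ∎

**THEOREM 3.2.** *Under* (1.3) *we have $\mathcal R_n(\Theta_{d,k})\ge c\psi$. More generally, for $\varrho>0$ the minimax risk over $\{\theta\in\Theta_{d,k}:\|\theta-1\|^2\le\varrho\}$ is at least $c\min\{\varrho,\psi\}$.*

PROOF. We use two families of polynomials, each indexed by a vector of $m$ signs.

For $k\le r\le d$ and $m=\binom rk$, take
$$f=1+\tfrac12r^{-(k+1)/2}\sum_{V\subset\{1,\dots,r\},\ |V|=k}\pm\prod_{i\in V}x_i .$$
By Hoeffding's inequality and a union bound over $2^r$ vertices, at least half of these belong to $\mathcal P_d$. All have $\|f-1\|^2\le1/r$.

Next let $m_0:=\binom{\lfloor d/2\rfloor}h$. Let $a(x)$ and $a'(x)$ be the vectors of the $m_0$ multi-affine monomials of degree $h$ in two disjoint sets of $\lfloor d/2\rfloor$ variables. For $1\le r\le m_0$, let $\Sigma$ be an $r\times m_0$ matrix with entries $\pm m_0^{-1/2}$, so that $m=rm_0$. On the vertices of the cube put
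$$f=\frac1{2r}\sum_{i\le r}\{a_i+(\Sigma a')_i\}^2=1+\frac1r\sum_{i\le r}a_i(\Sigma a')_i+\frac{\|\Sigma a'\|^2-r}{2r}.$$
Its multi-affine extension belongs to $\mathcal P_d$. The two nonconstant terms are orthogonal. The first has squared norm $1/r$, and the squared norm of the second averages at most $1/(2r)$ over $\Sigma$. So at least half of these $f$ have $\|f-1\|^2\le2/r$.

In either family we can select from the good half at least $\frac12e^{m/8}$ sign vectors with mutual Hamming distances at least $m/4$. The corresponding polynomials have squared distances at least $c/r$. For $0<\tau\le1/2$ put
$$\theta_f:=1+\tau\{f(\operatorname{Re}\gamma_1,\dots,\operatorname{Re}\gamma_d)-1\}.$$
These are densities in $\Theta_{d,k}$, bounded below by $1/2$, with mutual squared distances of order $\tau^2/r$. The Kullback–Leibler divergences between the samples are at most $2n\kappa^2\delta^2\|\theta_f-\theta_{f'}\|^2\le CN\tau^2/r$.

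Fano's lemma (Tsybakov (2009), Chapter 2) now gives the lower bound $c\min\{\varrho,1/r,m/N\}$. For bounded $m$ the same bound follows from the two points $1$ and $1+\tau\operatorname{Re}\gamma_1$. Optimizing over $r$, the two families give
$$c\min\{\varrho,1,N^{-1/(k+1)},d^k/N\}\qquad\text{and}\qquad c\min\{\varrho,1,(d^h/N)^{1/2},d^{2h}/N\}.$$
The term $d^{2h}/N$ matters only for $N>d^{3h}$, and then $(d^h/N)^{1/2}\le N^{-1/(k+1)}$. So the larger of the two bounds is at least $c\min\{\varrho,\psi\}$. ∎

**THEOREM 3.3.** *Under* (1.3), *every RI-estimator* (1.1) *has maximal MISE over $\Theta_{d,k}$ at least $c\min\{1,d^k/N\}$. If $N=d^{\rho}$ with fixed $h<\rho<k+1$, it therefore misses the minimax rate by a power of $d$.*

PROOF. If (1.1) omits some $\gamma\in\Lambda_{d,k}$, its squared bias at $\theta=1+\operatorname{Re}\gamma$ is at least $1/4$. Otherwise its variance at $\theta=1$ is at least $\binom dk/(\kappa^2N)$. The last statement follows from (3.2). ∎

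## 4. Some examples

In the first example the dimension varies. In the second the group and the errors are fixed and only $n$ grows, as in van Rooij and Ruymgaart (2001).

*Example 4.1.* On $\{-1,1\}^d$ let each coordinate be flipped independently with a fixed probability $\pi\in[0,1/2)$. Then (1.3) holds with $\delta=(1-2\pi)^k$ and $\kappa=(1-2\pi)^{1-k}$. For odd $k$ and small $\varepsilon$, the number of observations needed for MISE $\varepsilon^2$ has exact order
$$\min\{d^k\varepsilon^{-2},\ d^{(k-1)/2}\varepsilon^{-4}+\varepsilon^{-2k-2}\}.$$
For third order interactions the minimax MISE is thus of order $(d/n)^{1/2}$ for $d\le n\le d^2$, of order $n^{-1/4}$ for $d^2\le n\le d^4$, and of order $d^3/n$ thereafter. RI-estimators need order $d^3$ observations before their maximal risk starts to fall.

*Example 4.2.* Let $\gamma_1,\gamma_2,\dots$ be an infinite dissociate sequence, as in Example 1.2, and let $\Lambda:=\bigcup_d\Lambda_{d,k}$. Write $|\gamma|$ for the largest index occurring in the word $\gamma$. Suppose that $|\tilde w(\gamma)|$ has order $|\gamma|^{-a}$ on $\Lambda$, for some $a>0$. For $a>k$, one such error density is $1+c\sum_\Lambda|\gamma|^{-a}\gamma$ with small $c$.

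For $s>0$, let $\Theta^s$ be the set of densities with spectrum in $\{1\}\cup\Lambda$ and $\sum_\Lambda|\gamma|^s|\tilde\theta(\gamma)|^2\le1$. With constants that may depend on $s$ and $w$, we claim that
$$\mathcal R_n(\Theta^s)\asymp n^{-s/(s+2a+k_s)},\qquad k_s:=\min\{k,\ \max(h+s,\ ks)\}.\tag{4.1}$$
For even $k\ge4$ and $1/2<s<1$, the upper bound has an extra factor $\log^2n$.

To prove this, take $d$ of order $n^{1/(s+2a+k_s)}$ and $\delta$ a small multiple of $d^{-a}$. Then $N\asymp d^{s+k_s}$ and $\psi\asymp d^{-s}$. The projection $\theta_d$ of $\theta$ onto $\{1\}\cup\Lambda_{d,k}$ has $\|\theta-\theta_d\|^2\le d^{-s}$. The polynomial (3.1) still belongs to $\mathcal P_{2d}$ and depends only on $\theta_d$. The same dependence holds for the means of the test statistics, and $\|p\|\le\sqrt2$. So the proof of Theorem 3.1, applied to the set of all $\theta_d$, estimates $\theta_d$ within the bound (3.2). For even $k$ and $s\le1/2$ the constants can be chosen so that $N\le d^{h+1}$, and for $s\ge1$ we use the term $d^k/N$. The lower bound is Theorem 3.2, applied to $\gamma_{d+1},\dots,\gamma_{2d}$ with $\varrho=(2d)^{-s}$.

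The argument of Theorem 3.3, with $\theta=1+|\gamma|^{-s/2}\operatorname{Re}\gamma$, shows that RI-estimators cannot improve on $n^{-s/(s+2a+k)}$. This is the minimax rate exactly when $s\ge1$. For rougher densities, nonnegativity lowers the effective dimension from $k$ to $k_s$, and the rate improves by a power of $n$.

The upper bound used only $\|\theta-\theta_d\|^2\le Cd^{-s}$ and $\|\theta\|\le C$. It therefore also holds for the densities in the hyperrectangle with $\ell(1)=1$, $\ell(\gamma)=|\gamma|^{-(k+s)/2}$ on $\Lambda$, and $\ell=0$ elsewhere. For this envelope (1.2) has order $n^{-s/(s+2a+k)}$. When $s<1$, then, (1.2) is no longer a lower bound once the hyperrectangle is intersected with the densities.
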